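# Minimum Distance Index for BSS in Growing Dimension: Expansion, Normal Limits and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known asymptotic expansion of the minimum distance index requires fixed dimensions and a consistent estimator. We prove an expansion whose error bounds hold for any number of signals and channels, and which does not require consistency. It applies to gain matrices that satisfy a Poincaré inequality, together with balance and margin conditions on the rows. For independent, identically distributed circular Gaussian errors, we find the exact ranges of validity of both the known and the new expansion, and the limiting distribution at the boundary of the latter range. As an application, we prove asymptotic normality of the squared index of the AMUSE estimator for Gaussian sources, under conditions on their spectra and autocorrelation gaps. For a fixed number of separated signals, the dimension may be a small constant multiple of the sample size.

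*Keywords*: blind source separation, performance indices, high-dimensional asymptotics, Poincaré inequality.

## 1. Introduction

Antenna arrays and brain imaging devices record many channels at once, and each channel is commonly modeled as a linear combination of unobserved sources. Blind source separation (BSS) aims to undo the mixing from the recordings alone, see Comon and Jutten (2010). In such applications, the number $p$ of channels and the number $d$ of signals need not be small compared with the sample size $n$.

BSS estimators are often compared through the minimum distance index (MDI) of Ilmonen, Nordhausen, Oja, and Ollila (2010, 2012), who derived its limiting distribution for real square matrices. The most general result that we know of is due to Lietzén, Virta, Nordhausen, and Ilmonen (2020, Theorem 9). Let $\Delta(\mathbf A)$ be $d$ times the squared MDI of a gain matrix $\mathbf A\in\mathbb C^{d\times p}$, and let $\mathbf J=(\mathbf I_d\ \mathbf 0)$. Their theorem states that if $d$ and $p$ are fixed, $\gamma_n\to\infty$ and $\gamma_n(\mathbf A_n-\mathbf J)=O_p(1)$, then

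$$\gamma_n^2\Delta(\mathbf A_n)=\gamma_n^2\|\operatorname{off}(\mathbf A_n)\|_F^2+o_p(1),\tag{1}$$

where $\operatorname{off}$ replaces the main diagonal by zeros. For asymptotically normal estimators, this gives a weighted chi-squared limit.

In growing dimension, Auddy and Yuan (2023) obtain rates and asymptotic normality of linear forms in independent component analysis. Koltchinskii and Lounici (2017) and Jirak and Wahl (2022) approximate the distribution of the squared error of a spectral projector. These results do not cover the MDI, which normalizes each row and then solves an assignment problem.

In this paper, we replace (1) by an expansion that is valid in every dimension (Theorem 4). Tightness is replaced by a Poincaré inequality, and we impose balance and margin conditions on the rows. The entries may be dependent and non-Gaussian, the off-diagonal entries may be biased, and the optimal permutation need not be the identity. Normal approximations follow for smooth functions of Gaussian data, under a lower bound on the variance.

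We then show that the margin condition is sharp (Theorem 8). For illustration, take $d=p$ and $\mathbf A=\mathbf I_p+\mathbf Z/\sqrt n$, where the real and imaginary parts of the entries of $\mathbf Z$ are independent standard normal variables. Then:

- (1) holds if and only if $p=o(n^{1/3})$;
- the chi-squared approximation holds if and only if $p=o(n^{1/2})$;
- the new expansion captures the fluctuations of $\Delta$ around its mean if and only if $\sqrt n-\sqrt{2\log p}\to\infty$. Its explicit centering is also valid when $p=o(n)$.

Finally, we apply the expansion to the AMUSE estimator with Gaussian sources, in a range of dimensions where the estimator can be inconsistent.

The idea of controlling a remainder around its own mean through its Lipschitz constant is taken from Koltchinskii and Lounici (2017). The main additional step here is to control the rows that the optimal permutation moves.

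## 2. Complex valued BSS model and the MDI

We observe $\mathbf x=\boldsymbol\Omega\mathbf z$, where $\boldsymbol\Omega\in\mathbb C^{p\times p}$ is invertible and the first $d$ components of $\mathbf z$ are the signals. Throughout, $1\le d\le p$ and $p\ge2$. An unmixing estimate $\hat{\boldsymbol\Gamma}\in\mathbb C^{d\times p}$ has the gain matrix $\hat{\boldsymbol\Gamma}\boldsymbol\Omega$.

**Definition 1.** For $\mathbf A\in\mathbb C^{d\times p}$, let $\Delta(\mathbf A)=\inf_{\mathbf C}\|\mathbf C\mathbf A-\mathbf J\|_F^2$, where $\mathbf C$ ranges over the complex $d\times d$ matrices with exactly one nonzero entry in each row and column. The MDI is given by $\mathrm{MD}^2(\hat{\boldsymbol\Gamma})=\Delta(\hat{\boldsymbol\Gamma}\boldsymbol\Omega)/d$.

For $\mathbf A=(a_{jk})$, write

$$r_j=\sum_{k\le p,\,k\ne j}|a_{jk}|^2,\qquad S_j=|a_{jj}|^2+r_j,\qquad h_j=\max_{k\le d,\,k\ne j}|a_{jk}|,$$

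with $h_1=0$ if $d=1$. By Lietzén *et al.* (2020, Theorem 3),

$$\Delta(\mathbf A)=d-\max_\pi\sum_{j=1}^d\frac{|a_{j\pi(j)}|^2}{S_j},\tag{2}$$

where $\pi$ ranges over the permutations of $\{1,\dots,d\}$ and $0/0=0$. In fixed dimension, this formula already gives a rate in (1).

**Lemma 2.** *Under the assumptions of (1), the remainder in (1) is $O_p(1/\gamma_n)$.*

*Proof of Lemma 2.* With probability tending to one, $h_j<|a_{jj}|$ for all $j$. The identity then maximizes every term in (2), so $\Delta=\sum_jr_j/S_j$. It remains to note that $\gamma_n^2r_j=O_p(1)$ and $S_j=1+O_p(1/\gamma_n)$. □

When the dimensions grow, $S_j$ need not be close to one and the identity need not be optimal. The next section handles both effects.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Gradients are taken by identifying $\mathbb C$ with $\mathbb R^2$. Positive constants $c,C$ may change from line to line and depend only on the parameter $K$ of the statement at hand. The notation $x\asymp y$ means $cy\le x\le Cy$.

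## 3. Dimension-free expansion of the MDI

For a random matrix $\mathbf A$ with finite second moments, let $\mu_j=\mathbb Er_j$ and $s_j=1+\mu_j$.

**Definition 3.** Let $\gamma,K\ge1$. The random matrix $\mathbf A$ is *$(\gamma,K)$-regular* if

- (A1) $\mathbb Ea_{jj}=1$ for all $j\le d$;
- (A2) $\operatorname{Var}f(\mathbf A)\le\gamma^{-2}\mathbb E\|\nabla f(\mathbf A)\|^2$ for every bounded smooth real function $f$ with bounded gradient;
- (A3) $s_j\le Ks_k$ and $d\le K\gamma^2s_j$ for all $j,k\le d$.

Its *margin* is $\delta=\gamma(1-\max_j\mathbb Eh_j)$.

Condition (A1) fixes the scale and phase of the rows, which do not affect the index. In the Poincaré inequality (A2), $\gamma$ plays the role of the convergence rate. The balance condition (A3) holds for some fixed $K$ if, for example, the $\mu_j$ are bounded and $d=O(\gamma^2)$. It also holds if all off-diagonal entries have second moments of order $\gamma^{-2}$.

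The quantity that replaces $\|\operatorname{off}(\mathbf A)\|_F^2$ is

$$Q=\sum_{j=1}^dQ_j,\qquad Q_j=\frac{\mu_j}{s_j}+\frac{(r_j-\mu_j)-2\mu_j\operatorname{Re}(a_{jj}-1)}{s_j^2}.$$

Its variance is measured on the scale

$$v=\sum_{j=1}^d\sigma_j^2,\qquad\sigma_j^2=\frac{\mu_j+\gamma^{-2}}{\gamma^2s_j^3}.$$

**Theorem 4.** *Let $\mathbf A$ be $(\gamma,K)$-regular with margin $\delta\ge1$. Then $\operatorname{Var}Q\le4v$. Moreover, there are $c,C>0$, depending only on $K$, such that, with $\varepsilon=\gamma^{-1}+e^{-c\delta}$,*

$$\operatorname{Var}\big(\Delta(\mathbf A)-Q\big)\le C\varepsilon^2v,\qquad\Big|\mathbb E\Delta(\mathbf A)-\sum_{j=1}^d\frac{\mu_j}{1+\mu_j}\Big|\le C\varepsilon\sqrt{dv}.$$

*Proof of Theorem 4.* By (A2), every 1-Lipschitz function $f$ satisfies $\mathbb P(|f(\mathbf A)-\mathbb Ef(\mathbf A)|>t/\gamma)\le Ce^{-ct}$, see Ledoux (2001, Section 3.1).

For a locally Lipschitz $f$, let $\operatorname{lip}f(x)$ be the limit of its Lipschitz constants on balls shrinking to $x$. If $f$ and $\operatorname{lip}f$ grow at most polynomially, mollification and cutoff extend (A2) to

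$$\operatorname{Var}f(\mathbf A)\le\gamma^{-2}\mathbb E(\operatorname{lip}f(\mathbf A))^2.\tag{3}$$

For a sum of functions of distinct rows, $(\operatorname{lip}\sum_jf_j)^2\le\sum_j(\operatorname{lip}f_j)^2$. For a maximum of finitely many functions, $\operatorname{lip}$ is at most the largest $\operatorname{lip}$ among the functions attaining the maximum at that point. Since

$$\|\nabla Q\|^2=4\sum_j(\mu_j^2+r_j)/s_j^4,\tag{4}$$

inequality (3) gives $\operatorname{Var}Q\le4\gamma^{-2}\sum_j\mu_j/s_j^3\le4v$.

Put

$$\xi_j=1+\gamma\big(|a_{jj}-1|+|\sqrt{r_j}-\sqrt{\mu_j}|+|h_j-\mathbb Eh_j|\big).$$

The functions $\operatorname{Re}a_{jj}$, $\operatorname{Im}a_{jj}$, $\sqrt{r_j}$ and $h_j$ are 1-Lipschitz, and $0\le\sqrt{\mu_j}-\mathbb E\sqrt{r_j}\le(\operatorname{Var}\sqrt{r_j})^{1/2}\le1/\gamma$. Hence

$$\mathbb P(\xi_j>t)\le Ce^{-ct}.$$

We will also use

$$|\sqrt{S_j}-\sqrt{s_j}|\le\xi_j/\gamma,\qquad 1/s_j\le\gamma^2\sigma_j.\tag{5}$$

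The first bound is the triangle inequality, and the second follows from $1+\gamma^2\mu_j\ge s_j$.

*Step 1: small rows.* Define

$$S_j'=\max(S_j,s_j/4),\qquad q_{jk}=|a_{jk}|^2/S_j',\qquad\Delta'=d-\max_\pi\sum_jq_{j\pi(j)}.$$

Differentiation gives

$$\operatorname{lip}q_{jk}\le4|a_{jk}|/S_j'\le16|a_{jk}|/s_j.\tag{6}$$

By (2), $|\Delta-\Delta'|$ is at most the number of rows with $S_j<s_j/4$. By (5), such a row has $\xi_j>\sqrt{t_j}/2$, where $t_j=\gamma^2s_j\ge1$. The Cauchy–Schwarz inequality and $d\le Kt_j$ yield

$$\mathbb E(\Delta-\Delta')^2\le C\sum_jt_je^{-c\sqrt{t_j}}\le C\sum_jt_j^{-3}\le C\gamma^{-2}v.\tag{7}$$

This step does not use the margin. We now decompose

$$\Delta'-Q=\sum_je_j-R,\qquad e_j=1-q_{jj}-Q_j,\qquad R=\max_\pi\sum_j(q_{j\pi(j)}-q_{jj})\ge0.$$

*Step 2: the row terms.* Fix $j$ and omit it from the notation. Let $z=a_{jj}$, let $y$ be the rest of the row, and put $\nu=(\mu+\gamma^{-2})^{1/2}$, so that $\sigma=\nu/(\gamma s^{3/2})$. We have

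$$\|y\|\le2\nu\xi,\qquad|r-\mu|\le3\nu\xi^2/\gamma,\qquad\mu\le\nu\sqrt s.$$

Suppose that $\xi\le\gamma/4$. Then $S'=S$ near the point considered, and both $z$ and $S/s$ equal $1+O(\xi/\gamma)$. Furthermore,

$$\nabla_ye=2y\Big(\frac{|z|^2}{S^2}-\frac1{s^2}\Big),\qquad\nabla_ze=-2\Big(\frac{rz}{S^2}-\frac\mu{s^2}\Big).$$

It follows that

$$\operatorname{lip}e\le Cs^{-2}\big(\|y\|\xi/\gamma+|r-\mu|+\mu\xi/\gamma\big)\le C\xi^2\sigma.$$

If $\xi>\gamma/4$, then (4)–(6) give $\operatorname{lip}e\le C\xi/s\le C\xi\gamma^2\sigma\le C\xi^3\sigma$. Thus $\operatorname{lip}e\le C\xi^3\sigma$ in both cases.

This argument used only $\xi\ge1$ and $|z-1|+\big|\|y\|-\sqrt\mu\big|\le\xi/\gamma$. The same bound therefore holds along the segment from $(z,y)$ to $(1,\sqrt\mu\,y/\|y\|)$, where any direction may be used if $y=0$. The segment has length at most $\xi/\gamma$, and $e$ vanishes at its end. Hence $|e|\le C\xi^4\sigma/\gamma$. By (3) and the tail bound for $\xi_j$,

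$$\operatorname{Var}\sum_je_j\le C\gamma^{-2}v,\qquad\sum_j\mathbb E|e_j|\le C\gamma^{-1}\sqrt{dv}.\tag{8}$$

*Step 3: the assignment term.* Let $\delta_j=\gamma(1-\mathbb Eh_j)\in[\delta,\gamma]$. Every row satisfies

$$|a_{jj}|-h_j\ge(\delta_j-\xi_j)/\gamma,\qquad|a_{jj}|+h_j\le2+\xi_j/\gamma\le3\xi_j.$$

Call row $j$ *good* if $\xi_j\le\delta_j/2$, and *bad* otherwise. A good row has $|a_{jj}|\ge1/2$ and $S_j'\le4s_j$. Thus, for $k\le d$ with $k\ne j$,

$$q_{jk}-q_{jj}\le\begin{cases}-1/(16\gamma s_j),&j\text{ good},\\12\xi_j^2/(\gamma s_j),&j\text{ bad}.\end{cases}\tag{9}$$

In particular, $R\le12\sum_{j\text{ bad}}\xi_j^2/(\gamma s_j)$.

Let $\pi$ be any permutation attaining $R$, and let $M$ be the set of good rows that it moves. Since $R\ge0$, (9) gives $\sum_{j\in M}s_j^{-1}\le192\sum_{j\text{ bad}}\xi_j^2/s_j$. Dividing by $\min_js_j$ and using (A3), we obtain

$$\sum_{j\in M}s_j^{-2}\le192K\sum_{j\text{ bad}}\xi_j^2/s_j^2.$$

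Rows fixed by $\pi$ do not enter the function $\sum_j(q_{j\pi(j)}-q_{jj})$. By (6), the term of a moved row has $\operatorname{lip}$ at most $40/s_j$ if the row is good, and at most $48\xi_j/s_j$ if it is bad. Since this applies to every maximizer,

$$(\operatorname{lip}R)^2\le C\sum_{j\text{ bad}}\xi_j^2/s_j^2.$$

Next, we claim that $(\gamma s_j)^{-2}\le5\delta_j^2\sigma_j^2$. If $\mu_j\ge1/4$, this follows from $\mu_j/s_j\ge1/5$ and $\delta_j\ge1$. Otherwise $\mathbb Eh_j\le\sqrt{\mu_j}<1/2$, so $\delta_j>\gamma/2$, and the claim follows from (5). Since $\mathbb E(\xi_j^2\mathbf 1\{j\text{ bad}\})\le Ce^{-c\delta_j}$, we conclude from (3), after decreasing $c$, that

$$\operatorname{Var}R\le Ce^{-2c\delta}v,\qquad\mathbb ER\le Ce^{-c\delta}\sqrt{dv}.\tag{10}$$

The theorem follows from (7), (8) and (10), because $\mathbb EQ=\sum_j\mu_j/s_j$. □

**Remark 5.** In fixed dimension with $\mu_j=O(\gamma^{-2})$, we have $Q=\|\operatorname{off}(\mathbf A)\|_F^2+O_p(\gamma^{-3})$, in agreement with (1). In general, the diagonal entries contribute to $Q$. Their absence from (1) is therefore a consequence of the $\mu_j$ being small.

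## 4. Asymptotic normality

Let $d_W$ denote the 1-Wasserstein distance, and let $N$ be a standard normal variable. We use the second order Poincaré inequality of Chatterjee (2009), in the form given by Nourdin, Peccati, and Reinert (2009, Theorem 1.1). Let $W$ be a standard Gaussian vector and let $f\in C^2$, with $f$ and its first two derivatives having finite fourth moments. If $\operatorname{Var}f(W)=1$, then

$$d_W\big(f(W)-\mathbb Ef(W),N\big)\le\tfrac{\sqrt{10}}2\big(\mathbb E\|\nabla f(W)\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2f(W)\|^4\big)^{1/4}.\tag{11}$$

**Corollary 6.** *In addition to the assumptions of Theorem 4, let $\operatorname{Var}Q\ge v/K$ and $\mathbf A=\Phi(W)$, where $\Phi\in C^2$ satisfies, at every point and for every direction $u$,*

$$\|\mathrm D\Phi[u]\|_F\le\|u\|/\gamma,\qquad\|\mathrm D^2\Phi[u,u]\|_F\le K\|u\|^2/\gamma^2.$$

*Then, with $m=d+\gamma^2\sum_j\mu_j$,*

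$$d_W\Big(\frac{\Delta-\mathbb E\Delta}{\sqrt{\operatorname{Var}Q}},N\Big)\le C(m^{-1/2}+\varepsilon).\tag{12}$$

*If $\mathbb E\Delta$ is replaced by $\sum_j\mu_j/s_j$, the bound holds with $\sqrt d\,\varepsilon$ in place of $\varepsilon$.*

Note that the first bound on $\Phi$ implies (A2), by the Gaussian Poincaré inequality.

*Proof of Corollary 6.* Let $s_*=\min_js_j$, so that $\|\nabla^2Q\|\le2/s_*^2$. By (4), the bound $r_j\le4(\mu_j+\gamma^{-2})\xi_j^2$ and Minkowski's inequality, the $L^4$-norm of $\|\nabla Q\|$ is at most $C\gamma\sqrt v$. By the chain rule, the gradient and the Hessian of $Q\circ\Phi$ have $L^4$-norms at most

$$C\sqrt v\qquad\text{and}\qquad C\big((\gamma s_*)^{-2}+\sqrt v/\gamma\big),$$

respectively. By (A3), $(\gamma s_*)^4v\ge m/K^3$. Hence (11) bounds the distance between the standardized $Q$ and $N$ by $C(m^{-1/2}+\gamma^{-1})$. Both claims now follow from Theorem 4. □

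For Gaussian errors, the hypotheses reduce to explicit conditions.

**Corollary 7.** *Let $\mathbf A=\mathbf J+\mathbf Z/\gamma$, where the $2dp$ real coordinates of $\mathbf Z$ form a centered Gaussian vector whose covariance matrix has eigenvalues in $[1/K,1]$. If $\delta_0=\gamma-\sqrt{2\log d+2}\ge1$, then Theorem 4 applies with $\delta\ge\delta_0$ and $\operatorname{Var}Q\asymp v$. The left-hand side of (12) is at most*

$$C\big((dp)^{-1/2}+\gamma^{-1}+e^{-c\delta_0}\big).$$

*Proof of Corollary 7.* We can take $\Phi$ affine. Since $2(p-1)/K\le\gamma^2\mu_j\le2(p-1)$, condition (A3) holds and $m\ge dp/K$. The bound $\mathbb P(|Z_{jk}|^2>t)\le e^{-t/2}$ and a union bound give

$$\mathbb E(\gamma^2h_j^2-2\log d)_+\le2.\tag{13}$$

Thus $\delta\ge\delta_0$. A polynomial $f$ of degree at most two satisfies $\operatorname{Var}f(W)\ge\frac12\mathbb E\|\nabla f(W)\|^2$, by its Hermite expansion. Together with (4), this gives

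$$\operatorname{Var}Q\ge\frac2{K\gamma^2}\sum_j\frac{\mu_j}{s_j^3}\ge\frac v{K^2}.$$

Apply Corollary 6 with $K^2$ in place of $K$. □

## 5. Sharp thresholds

In this section, $\mathbf A=\mathbf J+\mathbf Z/\gamma$, and all real coordinates of $\mathbf Z$ are independent standard normal variables. Put

$$\mu=2(p-1)/\gamma^2,\quad s=1+\mu,\quad\ell=\sqrt{2\log d},\quad T=\|\operatorname{off}(\mathbf A)\|_F^2,\quad N_j=\operatorname{Re}Z_{jj}.$$

Then $\gamma^2T\sim\chi^2_{2d(p-1)}$, and

$$Q=\frac{d\mu}s+\frac{T-d\mu}{s^2}-\frac{2\mu}{\gamma s^2}\sum_jN_j,\qquad\operatorname{Var}Q=\frac{d(2\mu+4\mu^2)}{\gamma^2s^4}\asymp v.\tag{14}$$

**Theorem 8.** *In this model, let $\gamma\to\infty$, and let $d\le p$ vary arbitrarily with $\gamma$.*

*(i) $\gamma^2(\Delta-T)\to0$ in probability if and only if $dp^2/\gamma^2\to0$.*

*(ii) The Kolmogorov distance between the law of $\gamma^2\Delta$ and $\chi^2_{2d(p-1)}$ tends to zero if and only if $dp^3/\gamma^4\to0$.*

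*(iii) $\operatorname{Var}(\Delta-Q)/\operatorname{Var}Q\to0$ if and only if $\gamma-\ell\to\infty$.*

*(iv) If $\gamma-\ell\to x\in\mathbb R$, then*

$$\frac{\gamma s}{2\sqrt d}(\Delta-\mathbb E\Delta)\xrightarrow{\mathcal D}\mathcal N\big(0,\operatorname{Var}[(N+x)_+]\big).$$

The level $\sqrt{2\log d}$ is familiar as the threshold for almost perfect recovery in Gaussian planted matching, see Ding, Wu, Xu, and Yang (2021, Remark 1) and Dai, Cullina, and Kiyavash (2023). Parts (iii) and (iv) concern the fluctuations of the optimal value.

*Proof of Theorem 8.* The equivalences can be checked along subsequences. We may therefore assume that $\mu$, $b=dp^2/\gamma^2$, $dp^3/\gamma^4$, $d(p-1)$ and $\gamma-\ell$ converge in the extended real line.

*Parts (i) and (ii).* Suppose first that $\mu\ge\mu_0>0$. Then $p\ge\mu_0\gamma^2/2$, so the ratios in both conditions tend to infinity. Moreover, $r_1/\mu$, $a_{11}$ and $T/(d\mu)$ tend to one in probability, and so $\mathbb E|r_1/S_1-\mu/s|\to0$. Since $\Delta\le\sum_jr_j/S_j$, we have $\Delta/(d\mu)\le1/(1+\mu_0)+o_p(1)$. Thus both approximations fail.

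Now suppose that $\mu\to0$. Then $d\le p=o(\gamma^2)$, so eventually $\delta\ge\gamma/2$ and $v\asymp dp/\gamma^4$. Theorem 4 gives

$$\mathbb E[\gamma^4(\Delta-Q)^2]\le Cb,\qquad\operatorname{Var}[\gamma^2(\Delta-Q)]\le Cb/p.$$

By (14),

$$\gamma^2(T-Q)=\beta+(1-s^{-2})\gamma^2(T-d\mu)+\frac{2\gamma\mu}{s^2}\sum_jN_j,\qquad\beta=\frac{\gamma^2d\mu^2}s\asymp b.$$

The second term is centered with variance $O(\mu b)$. The third is centered Gaussian with variance of exact order $b$. Hence

$$\gamma^2(T-\Delta)=\beta+O_p(\sqrt b),$$

which tends to zero if $b\to0$. If $b$ is bounded away from zero, then $p\to\infty$. In that case $\gamma^2(T-\Delta)/\sqrt b$ is the sum of a deterministic term, a Gaussian variable with variance of order one, and $o_p(1)$. It cannot tend to zero, and (i) follows.

Let $\omega=2\sqrt{d(p-1)}$ be the standard deviation of $\gamma^2T$. Since $\sqrt b/\omega\to0$, we have $\gamma^2\Delta/\omega=\gamma^2T/\omega-\beta/\omega+o_p(1)$. The standardized chi-squared variables converge to a continuous law. Thus the Kolmogorov distance tends to zero exactly when $\beta/\omega\to0$. As $(\beta/\omega)^2\asymp dp^3/\gamma^4$, this proves (ii).

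*Parts (iii) and (iv).* Sufficiency in (iii) follows from Corollary 7 and Theorem 4. Assume from now on that $\gamma-\ell\to x\in[-\infty,\infty)$. Then $d\to\infty$, $\mu\to\infty$, and eventually $\gamma\le2\ell$. Let $\varphi(t)=(t+x)_+$, with $\varphi=0$ if $x=-\infty$. We will prove that

$$\operatorname{Var}\Big(\Delta+\frac2{\gamma s}\sum_j\varphi(N_j)\Big)=o\Big(\frac d{\gamma^2s^2}\Big).\tag{15}$$

The central limit theorem then gives (iv). By (14), the ratio in (iii) then tends to $\operatorname{Var}(N-\varphi(N))>0$, which proves necessity.

By (7), it suffices to prove (15) for $\Delta'$. Let $\pi$ be the maximizer in $\Delta'$, which is almost surely unique. We first show that

$$\mathbf 1\{\pi(1)=1\}-\mathbf 1\{N_1>-x\}\to0\quad\text{in probability}.\tag{16}$$

Put $X_{jk}=\gamma|a_{jk}|$ and $H_j=\gamma h_j$, and note that $X_{11}=\gamma+N_1+o_p(1)$. Fix $\eta>0$, and draw an arc between distinct $j,k\le d$, from $j$ to $k$, when $X_{jk}>\ell-\eta$. The arcs are independent, and their probability $\theta=e^{-(\ell-\eta)^2/2}$ satisfies $d\theta\to\infty$.

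A set of $2k$ vertices without directed cycles splits into two sets of size $k$ with no arc from the first to the second. The probability that such sets exist is at most $4^de^{-\theta k^2}$. Hence the largest acyclic set has size $o_p(d)$.

Call row $j$ *low* if $X_{jj}<\ell-\eta$. The low rows fixed by $\pi$ form an acyclic set, since a cycle among them would improve $\pi$. By symmetry,

$$\mathbb P(\pi(1)=1,\ X_{11}<\ell-\eta)\to0.$$

This proves (16) for $x=-\infty$. For finite $x$, letting $\eta\downarrow0$ gives $\mathbb P(\pi(1)=1,N_1<-x)\to0$.

To complete (16) for finite $x$, define the loss of row $j$ under a permutation $\pi'$ as $\max_{k\le d}q_{jk}-q_{j\pi'(j)}$. Then $\pi$ minimizes the total loss. Let $\pi_0$ follow a maximal family of disjoint directed cycles among the low rows and fix all other rows. The set $I$ of unused low rows is acyclic, so $\mathbb E|I|=o(d)$. For every $j$,

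$$\max_{k\le d}X_{jk}^2-X_{j\pi_0(j)}^2\le(H_j^2-\ell^2)_++2\ell\eta+2\ell\big(|\ell-\gamma|+|Z_{jj}|\big)\mathbf 1\{j\in I\}.$$

By (13) and the Cauchy–Schwarz inequality, the expected total loss of $\pi_0$ is at most $4d(2+2\ell\eta+o(\ell))/(\gamma^2s)$. Here $\ell/\gamma\to1$ and $\eta$ is arbitrary. By symmetry, $\gamma s$ times the loss of row 1 under $\pi$ therefore tends to zero in mean. On $\{\pi(1)\ne1\}$, this quantity is at least

$$\frac s{S_1'}\cdot\frac{X_{11}^2-H_1^2}\gamma\ge2(N_1+x)-o_p(1),$$

by (13) and the convergence $S_1'/s\to1$ in probability. Thus $\mathbb P(\pi(1)\ne1,N_1>-x)\to0$, which proves (16).

Finally, regard $\Delta'$ as a function of the independent variables $Z_{jj}$ and $X_{jk}^2$, $k\ne j$. The latter are exponential with mean two. Their joint law satisfies a Poincaré inequality with an absolute constant, by tensorization (Ledoux 2001, Chapter 5). With $u_j=q_{j\pi(j)}\mathbf 1\{S_j>s/4\}$, we have almost everywhere

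$$\nabla_{Z_{jj}}\Delta'=-\frac{2a_{jj}}{\gamma S_j'}\big(\mathbf 1\{\pi(j)=j\}-u_j\big),\qquad\frac{\partial\Delta'}{\partial(X_{jk}^2)}=-\frac{\mathbf 1\{\pi(j)=k\}-u_j}{\gamma^2S_j'}.$$

Since $\gamma^2s\ge p$, we have $u_j\le4\max(X_{jj}^2,H_j^2)/p$, and so $p\,\mathbb Eu_j^2\le C\ell^4/p\to0$. The expected squares of the derivatives of the second type therefore sum to $O(d/(\gamma^4s^2))$. For the first type, use (16), $0\le u_j\le1$, and $sa_{jj}/S_j'\to1$ in $L^2$. These give

$$\gamma s\,\nabla_{Z_{jj}}\Delta'+2\varphi'(N_j)\to0\quad\text{in }L^2,$$

uniformly in $j$ by symmetry. The Poincaré inequality now yields (15). □

## 6. The MDI of the AMUSE estimator

We next consider the AMUSE estimator of Tong, Soon, Huang, and Liu (1990). Its fixed-dimensional theory is given by Miettinen, Nordhausen, Oja, and Taskinen (2012) and, in the complex case, by Lietzén, Viitasaari, and Ilmonen (2020).

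Let $\mathbf x_t=\boldsymbol\Omega\mathbf z_t$, $t=1,\dots,n$. Assume that the $p$ sources are independent, centered, stationary, circular complex Gaussian sequences with unit variance. Assume also that the $n\times n$ covariance matrix $\boldsymbol\Sigma_j$ of each source has eigenvalues in $[1/K,K]$.

Fix a lag $\tau\ge1$ and put $\lambda_j=\operatorname{Re}\mathbb E(z_{j,t+\tau}\bar z_{j,t})$. Suppose that $\lambda_1\ge\dots\ge\lambda_p$ and

$$g=\min_{j\le d,\,k\ne j}|\lambda_j-\lambda_k|>0.$$

For $i=2,4$, let

$$\kappa_i=\sum_{j\le d}\sum_{k\ne j}\Big(\frac g{|\lambda_j-\lambda_k|}\Big)^i.$$

All parameters other than $K$ and $\tau$ may depend on $n$. The rows of the AMUSE estimator $\hat{\boldsymbol\Gamma}$ are left eigenvectors of $\hat{\mathbf S}_\tau\hat{\mathbf S}_0^{-1}$ for its $d$ largest eigenvalues, where

$$\hat{\mathbf S}_0=\frac1n\sum_{t=1}^n\mathbf x_t\mathbf x_t^H,\qquad\hat{\mathbf S}_\tau=\frac1{2(n-\tau)}\sum_{t=1}^{n-\tau}(\mathbf x_t\mathbf x_{t+\tau}^H+\mathbf x_{t+\tau}\mathbf x_t^H).$$

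**Theorem 9.** *There is $c_0>0$, depending only on $K$, with the following property. In the above model, let $n\to\infty$ with*

$$p\le c_0ng^2,\qquad d+\kappa_2\le K\kappa_4,\qquad\kappa_4\to\infty.$$

*Then*

$$\frac{\mathrm{MD}^2(\hat{\boldsymbol\Gamma})-\mathbb E\,\mathrm{MD}^2(\hat{\boldsymbol\Gamma})}{\sqrt{\operatorname{Var}\mathrm{MD}^2(\hat{\boldsymbol\Gamma})}}\xrightarrow{\mathcal D}N,\qquad\operatorname{Var}\mathrm{MD}^2(\hat{\boldsymbol\Gamma})\asymp\frac1{d^2n^2}\sum_{j\le d}\sum_{k\ne j}(\lambda_j-\lambda_k)^{-4}.$$

If $d$ is fixed and $g$ is bounded away from zero, then $\kappa_2$ and $\kappa_4$ are of order $p$. The theorem then covers all $p\to\infty$ up to a small constant multiple of $n$.

The number of signals may also grow. If $\lambda_j=(d+1-j)_+/(4d)$, then $\kappa_4\ge p-1$ and $\kappa_2\le4p$. It then suffices that $p\to\infty$ and $pd^2\le cn$.

The proof needs a perturbation lemma. Let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and let $\boldsymbol\Lambda_d$ be its leading $d\times d$ block. Define the operator $\mathcal T$ on $\mathbb C^{d\times p}$ by $\mathcal T(\mathbf M)_{jk}=M_{jk}/(\lambda_j-\lambda_k)$ for $k\ne j$, and $\mathcal T(\mathbf M)_{jj}=0$. For $\mathbf E,\mathbf F\in\mathbb C^{p\times p}$, put

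$$\mathbf L=\mathcal T(\mathbf{JE}-\boldsymbol\Lambda_d\mathbf{JF}),\qquad U=\|\mathcal T(\mathbf{JE})\|_F+\|\mathcal T(\mathbf{JF})\|_F.$$

Norms of derivatives below are taken with respect to Frobenius norms.

**Lemma 10.** *There are absolute constants $C,\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. On the set $\|\mathbf E\|,\|\mathbf F\|<3\eta g$, there is a holomorphic map $\mathbf B(\mathbf E,\mathbf F)\in\mathbb C^{d\times p}$ with zero diagonal and*

$$\|\mathbf B\|\le C\eta,\qquad\|\mathbf B-\mathbf L\|_F\le C\eta U,\qquad\|\mathrm D\mathbf B\|\le C/g,\qquad\|\mathrm D(\mathbf B-\mathbf L)\|\le C\eta/g.$$

*Where $\|\mathbf E\|,\|\mathbf F\|\le2\eta g$, also $\|\mathrm D^2\mathbf B\|\le C/(\eta g^2)$. For Hermitian $\mathbf E,\mathbf F$, the $d$ largest eigenvalues of $(\boldsymbol\Lambda+\mathbf E)(\mathbf I+\mathbf F)^{-1}$ are simple, and the rows of $\mathbf J+\mathbf B$ are corresponding left eigenvectors.*

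*Proof of Lemma 10.* We bound $\mathcal T$ by the Fourier method of Bhatia, Davis, and McIntosh (1983). Choose a smooth odd function $\psi$ with $\psi(x)=1/x$ for $|x|\ge1$. Since $\psi,\psi'\in L^2$, we can write $\psi(x)=\int e^{itx}k(t)\,dt$ with $k\in L^1$. Then

$$\mathcal T(\mathbf M)=g^{-1}\int e^{it\boldsymbol\Lambda_d/g}\,\mathbf M\,e^{-it\boldsymbol\Lambda/g}k(t)\,dt.$$

Thus $\mathcal T$ has norm at most $C/g$ for both the operator norm and the Frobenius norm.

For $\mathbf B$ with zero diagonal and $\|\mathbf B\|\le1$, set $\mathbf A=\mathbf J+\mathbf B$ and $\mathbf V=\mathbf{AE}-\boldsymbol\Lambda_d\mathbf{AF}$. The equation

$$\mathbf A(\boldsymbol\Lambda+\mathbf E)=(\boldsymbol\Lambda_d+\boldsymbol\Theta)\mathbf A(\mathbf I+\mathbf F),$$

with $\boldsymbol\Theta$ diagonal, is equivalent to

$$\Theta_{jj}=\frac{V_{jj}}{1+(\mathbf{AF})_{jj}},\qquad\mathbf B=\Psi:=\mathcal T\big(\mathbf V-\boldsymbol\Theta(\mathbf B+\mathbf{AF})\big).$$

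Take the first formula as the definition of $\boldsymbol\Theta$. Since $|\lambda_j|\le1$ and $g\le2$, the matrices $\mathbf V$, $\mathbf{AF}$ and $\boldsymbol\Theta$ have operator norms at most $C\eta g$. Hence $\|\Psi\|\le C\eta$.

Let a dot denote a directional derivative, and let $|\cdot|$ be either of the two matrix norms. By the product rule, the derivatives of $\mathbf V$, $\mathbf{AF}$ and $\boldsymbol\Theta$ are bounded by $C(\eta g|\dot{\mathbf B}|+|\dot{\mathbf E}|+|\dot{\mathbf F}|)$. Therefore

$$|\dot\Psi|\le C\eta|\dot{\mathbf B}|+C(|\dot{\mathbf E}|+|\dot{\mathbf F}|)/g.$$

For small $\eta$, $\Psi$ is a contraction in $\mathbf B$ for the operator norm. Its fixed point is holomorphic in $(\mathbf E,\mathbf F)$, being the uniform limit of the iterates. It satisfies $\|\mathbf B\|\le C\eta$ and $\|\mathrm D\mathbf B\|\le C/g$. Cauchy's estimate on discs of radius $\eta g/2$ gives the bound on $\mathrm D^2\mathbf B$.

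Next,

$$\mathbf B-\mathbf L=\mathcal T\big(\mathbf{BE}-\boldsymbol\Lambda_d\mathbf{BF}-\boldsymbol\Theta(\mathbf B+\mathbf{AF})\big).$$

Differentiating and using $\|\mathbf B\|+\|\mathbf{AF}\|\le C\eta$ gives $\|\mathrm D(\mathbf B-\mathbf L)\|\le C\eta/g$. The operator $\mathcal T$ commutes with left multiplication by diagonal matrices. Hence $\|\mathbf L\|_F\le U$ and $\|\mathbf B-\mathbf L\|_F\le C\eta(\|\mathbf B\|_F+U)$, which together give $\|\mathbf B-\mathbf L\|_F\le C\eta U$.

For Hermitian $\mathbf E,\mathbf F$, the min–max principle places the $k$th largest eigenvalue within $C\eta g$ of $\lambda_k$. For small $\eta$, the eigenvalue $\lambda_j+\Theta_{jj}$ is therefore simple and is the $j$th largest. □

*Proof of Theorem 9.* Let $\mathbf Y=(\mathbf z_1,\dots,\mathbf z_n)$. Its rows are $w_j\boldsymbol\Sigma_j^{1/2}$, where the $w_j$ are independent standard circular Gaussian row vectors. Let $W$ collect their standardized real coordinates.

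Let $\mathbf P$ be the $n\times n$ matrix with entries $n/(2(n-\tau))$ at distance $\tau$ from the diagonal and zeros elsewhere. For $n\ge2\tau$, we have $\|\mathbf P\|\le2$ and $\|\mathbf P\|_F^2\ge n/2$. The matrices

$$\mathbf E=\mathbf{YPY}^H/n-\boldsymbol\Lambda,\qquad\mathbf F=\mathbf{YY}^H/n-\mathbf I$$

have mean zero. The rows of $\hat{\boldsymbol\Gamma}\boldsymbol\Omega$ are the leading left eigenvectors of $(\boldsymbol\Lambda+\mathbf E)(\mathbf I+\mathbf F)^{-1}$. We will choose first a small $\eta$ and then $c_0$, both depending only on $K$. Until $\eta$ is chosen, $c$ and $C$ do not depend on it.

*Step 1: a smooth version of the gain matrix.* Fix a smooth, compactly supported real function $f$ with $f(x)=x$ on $[-1,1]$ and $|f|\le2$. For Hermitian $\mathbf M$, let $[\mathbf M]_t=tf(\mathbf M/t)$. For rectangular $\mathbf M$, apply this map to the Hermitian dilation and take the upper right block. Then $\|[\mathbf M]_t\|\le2t$, and $[\mathbf M]_t=\mathbf M$ if $\|\mathbf M\|\le t$.

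By Duhamel's formula, the first two derivatives of $\mathbf M\mapsto e^{iu\mathbf M}$ on Hermitian matrices are bounded by $|u|$ and $u^2$. Fourier inversion of $f$ then bounds those of $\mathbf M\mapsto[\mathbf M]_t$ by $C$ and $C/t$.

Replace $\mathbf Y$ by $[\mathbf Y]_{2\sqrt n}$ in $\mathbf E$ and $\mathbf F$, and apply $[\cdot]_{\eta g}$ to both results. Call the outcomes $\tilde{\mathbf E}$ and $\tilde{\mathbf F}$, and define

$$\mathbf A=\Phi(W)=\mathbf J+\mathbf B(\tilde{\mathbf E},\tilde{\mathbf F}).$$

The first two derivatives of $(\tilde{\mathbf E},\tilde{\mathbf F})$ with respect to $W$ are bounded by $C/\sqrt n$ and $C/(\eta gn)$. Set $\gamma=g\sqrt n/C_0$, with $C_0$ sufficiently large in terms of $K$. Lemma 10 gives

$$\|\mathrm D\Phi\|\le1/\gamma,\qquad\|\mathrm D^2\Phi\|\le C/(\eta\gamma^2).$$

For small $c_0$, we have $p\le\min(\gamma^2,n/2)$. Since $\kappa_4\le\kappa_2\le p^2$, also $\gamma\to\infty$. Furthermore, $a_{jj}=1$ and $r_j\le C\eta^2\le1/4$. Thus $\mathbf A$ is $(\gamma,2)$-regular with $\delta\ge\gamma/2$.

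On the open set $\mathcal G=\{\|\mathbf E\|,\|\mathbf F\|<\eta g\}$, no truncation is active, and so $\Delta(\mathbf A)=d\,\mathrm{MD}^2(\hat{\boldsymbol\Gamma})$. For a unit vector $u$, the Gaussian vector $u^H\mathbf Y$ has covariance of norm at most $K$. Bernstein's inequality for weighted chi-squared sums bounds both $\mathbb P(|u^H\mathbf Eu|\ge t)$ and $\mathbb P(|u^H\mathbf Fu|\ge t)$ by $2e^{-cnt^2}$ for $t\le1$. Using a $1/4$-net of the unit sphere with at most $9^{2p}$ points, we obtain, for small $c_0$,

$$\mathbb P(\mathcal G^c)\le4e^{-c\eta^2\gamma^2}.\tag{17}$$

*Step 2: upper bound on $v$.* For $j\ne k$, conditionally on $w_k$, the entries $E_{jk}$ and $F_{jk}$ are centered Gaussian with variance at most $C\|w_k\|^2/n^2$. Their $L^8$-norms are therefore at most $C/\sqrt n$. By Minkowski's inequality, $(\mathbb EU^8)^{1/4}\le C\kappa_2/\gamma^2$. Lemma 10 gives $\sum_j\mu_j\le4\mathbb EU^2+d\,\mathbb P(\mathcal G^c)$. Hence, for large $n$,

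$$v\le C(\kappa_2+d)/\gamma^4\le C\kappa_4/\gamma^4.$$

*Step 3: lower bound on $\operatorname{Var}Q$.* Here $Q$ equals $\sum_jr_j/s_j^2$ plus a constant. We compare it with $Q_0=\|\mathbf L\|_F^2$, computed from the untruncated $\mathbf E$ and $\mathbf F$. On $\mathcal G$, Lemma 10 and $s_j=1+O(\eta^2)$ give

$$\|\nabla_W(Q-Q_0)\|\le C\eta U/\gamma.$$

Everywhere, $\|\nabla_WQ\|\le C\sqrt d/\gamma$ and $\|\nabla_WQ_0\|\le CU\|\mathbf Y\|_F/(\gamma\sqrt n)$. Both have $L^4$-norm at most $C\gamma$. The Gaussian Poincaré inequality, (17) and $\kappa_2\le K\kappa_4$ yield

$$\operatorname{Var}(Q-Q_0)\le(C\eta^2+o(1))\kappa_4/\gamma^4.\tag{18}$$

For $k\ne j$, we have $L_{jk}=w_j\mathbf M_{jk}w_k^H$, where

$$\mathbf M_{jk}=\frac{\boldsymbol\Sigma_j^{1/2}(\mathbf P-\lambda_j\mathbf I)\boldsymbol\Sigma_k^{1/2}}{n(\lambda_j-\lambda_k)},\qquad\|\mathbf M_{jk}\|_F^2\ge\frac1{2K^2n(\lambda_j-\lambda_k)^2}.$$

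The inequality holds because $\mathbf P$ has zero diagonal.

Consider the Hoeffding decomposition of $Q_0$ with respect to $w_1,\dots,w_p$. The variables $w_{ja}\bar w_{jb}-\mathbf 1\{a=b\}$, $a,b\le n$, are orthonormal. It follows that the $\{j,k\}$-components of $|w_j\mathbf Mw_k^H|^2$ and $|w_j\mathbf M'w_k^H|^2$ have inner product $|\operatorname{tr}(\mathbf M^H\mathbf M')|^2\ge0$. Only $|L_{jk}|^2$ and, if $k\le d$, $|L_{kj}|^2=|w_j\mathbf M_{kj}^Hw_k^H|^2$ contribute to the $\{j,k\}$-component of $Q_0$. Since distinct components are orthogonal,

$$\operatorname{Var}Q_0\ge\sum_{j\le d}\sum_{k\ne j}\|\mathbf M_{jk}\|_F^4\ge c\kappa_4/\gamma^4.$$

We now fix $\eta$ so small that the right-hand side of (18) is eventually at most a quarter of this lower bound. Together with Step 2 and $\operatorname{Var}Q\le4v$, this gives $\operatorname{Var}Q\asymp v\asymp\kappa_4/\gamma^4$.

*Step 4: conclusion.* We have $m\ge\gamma^4v\to\infty$ and $\varepsilon\to0$. By Theorem 4 and Corollary 6, $\Delta(\mathbf A)$ is asymptotically normal with variance $(1+o(1))\operatorname{Var}Q$. By (17) and $d\le\gamma^2$,

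$$\mathbb E\big(d\,\mathrm{MD}^2(\hat{\boldsymbol\Gamma})-\Delta(\mathbf A)\big)^2\le d^2\,\mathbb P(\mathcal G^c)=o(v).$$

Both claims follow. □

**Remark 11.** The proof also gives $\sum_j\mu_j\ge\gamma^2\operatorname{Var}(Q)/4\ge c\kappa_4/\gamma^2$. Suppose that $d$ is fixed and that $g$ and $p/n$ are bounded away from zero. Theorem 4 then shows that the index stays bounded away from zero in probability. Theorem 9 thus covers cases in which AMUSE is inconsistent.

## 7. Final remarks

In growing dimension, the squared off-diagonal norm in (1) needs three corrections: the centering $\mu_j/(1+\mu_j)$, the row weights $(1+\mu_j)^{-2}$, and a linear term in the diagonal entries. For regular gain matrices with a diverging margin, these corrections suffice for the fluctuations on the scale $\sqrt v$. The explicit centering is guaranteed on that scale when $\sqrt d\,\varepsilon\to0$.

Two questions remain open. First, when $\gamma-\sqrt{2\log d}\to-\infty$, equation (15) shows that the fluctuations are of smaller order than those of $Q$, but it does not identify their law. This regime is close to the random assignment problem, for which Mordant (2026) proves a central limit theorem with uniform costs. Second, we have not determined the largest admissible $c_0$ in Theorem 9, nor whether that theorem extends to non-Gaussian sources.

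## References

Auddy A, Yuan M (2023). "Large Dimensional Independent Component Analysis: Statistical Optimality and Computational Tractability." arXiv:2303.18156.

Bhatia R, Davis C, McIntosh A (1983). "Perturbation of Spectral Subspaces and Solution of Linear Operator Equations." *Linear Algebra and its Applications*, **52/53**, 45–67.

Chatterjee S (2009). "Fluctuations of Eigenvalues and Second Order Poincaré Inequalities." *Probability Theory and Related Fields*, **143**, 1–40.

Comon P, Jutten C (2010). *Handbook of Blind Source Separation*. Academic Press, Oxford.

Dai OE, Cullina D, Kiyavash N (2023). "Gaussian Database Alignment and Gaussian Planted Matching." arXiv:2307.02459.

Ding J, Wu Y, Xu J, Yang D (2021). "The Planted Matching Problem: Sharp Threshold and Infinite-Order Phase Transition." arXiv:2103.09383.

Ilmonen P, Nordhausen K, Oja H, Ollila E (2010). "A New Performance Index for ICA: Properties, Computation and Asymptotic Analysis." In *Latent Variable Analysis and Signal Separation*, pp. 229–236. Springer.

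Ilmonen P, Nordhausen K, Oja H, Ollila E (2012). "On Asymptotics of ICA Estimators and Their Performance Indices." arXiv:1212.3953.

Jirak M, Wahl M (2022). "Quantitative Limit Theorems and Bootstrap Approximations for Empirical Spectral Projectors." arXiv:2208.12871.

Koltchinskii V, Lounici K (2017). "Normal Approximation and Concentration of Spectral Projectors of Sample Covariance." *Annals of Statistics*, **45**(1), 121–157.

Ledoux M (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence.

Lietzén N, Viitasaari L, Ilmonen P (2020). "Modeling Temporally Uncorrelated Components for Complex-Valued Stationary Processes." arXiv:2003.04199.

Lietzén N, Virta J, Nordhausen K, Ilmonen P (2020). "Minimum Distance Index for BSS, Generalization, Interpretation and Asymptotics." *Austrian Journal of Statistics*, **49**(4), 57–68.

Miettinen J, Nordhausen K, Oja H, Taskinen S (2012). "Statistical Properties of a Blind Source Separation Estimator for Stationary Time Series." *Statistics & Probability Letters*, **82**(11), 1865–1873.

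Mordant G (2026). "A Central Limit Theorem for the Random Assignment Problem." arXiv:2608.05123.

Nourdin I, Peccati G, Reinert G (2009). "Second Order Poincaré Inequalities and CLTs on Wiener Space." *Journal of Functional Analysis*, **257**(2), 593–609.

Tong L, Soon VC, Huang YF, Liu R (1990). "AMUSE: A New Blind Identification Algorithm." In *IEEE International Symposium on Circuits and Systems*, pp. 1784–1787.
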